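\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}

\newcommand{\algname}{\texttt{HARK}}
\newcommand{\sak}{\texttt{SAKEIMA}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{Upper and Lower Bounds on the Memory Needed to Approximate Frequent $k$-mers in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memory Needed to Approximate Frequent $k$-mers in One Pass}
\institute{}
\maketitle

\begin{abstract}
Several analyses of sequencing data need only the $k$-mers of frequency at least $\theta$, with their frequencies up to an error $\eps$. The algorithm \sak\ approximates them in one pass, with failure probability $\delta$, from a sample whose size carries a factor $\log\frac{1}{\theta\delta}$. For arbitrary streams over a large universe a logarithmic factor is unavoidable, since $\Omega(\eps^{-1}\log\frac1\theta)$ bits of memory are required. The $k$-mers of a read overlap, however, and that lower bound does not account for this.

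In this work we show that overlaps reduce the logarithm to a double logarithm and, for $k$-mers of logarithmic length, no further. Fix the alphabet size $\sigma$ and let $\delta\le 1/3$. If $k\le 1/\eps$ and the average read is longer than $k$ by a constant factor, then one pass and $O(\eps^{-1}\log\log\frac{1}{\theta\delta}+\log t)$ bits suffice, where $t$ is the number of $k$-mer occurrences, known in advance. Conversely, if $1/\eps\le\sigma^k\le\eps^{-O(1)}$, $\theta\le k^{-2}$, and $t\ge\eps^{-1}\ln\frac1{\theta\delta}$, then every randomized one-pass algorithm needs $\Omega(\eps^{-1}\log\log\frac{1}{\theta\delta})$ bits. The lower bound holds for all read lengths, and already for constant $\delta$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Counting the substrings of length $k$, or \emph{$k$-mers}, of a set of reads is an early step in genome assembly, in error correction, and in the comparison of metagenomic samples~\cite{simka}. Exact counters such as Jellyfish~\cite{jellyfish} and KMC~3~\cite{kmc} keep a record for every distinct $k$-mer, which takes a large amount of memory or disk. Some analyses need much less. Pellegrina, Pizzi, and Vandin~\cite{sakeima} showed experimentally that distances between metagenomic datasets can be estimated from the \emph{frequent} $k$-mers, those with frequency at least a threshold $\theta$. They also defined what it means to approximate this set with accuracy $\eps<\theta$ and failure probability $\delta$.

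Their algorithm \sak\ scans the reads once and stores a random sample of the $k$-mer occurrences in a hash table. For a relaxed form of the approximation, it samples on the order of $\theta\Lambda/\eps^2\ge\Lambda/\eps$ occurrences, where
\[
\Lambda=\ln\frac{1}{\theta\delta}.
\]
The term $\ln(1/\theta)$ comes from a bound on a VC dimension. The later algorithm SPRISS~\cite{spriss} samples whole reads, and has a similar factor.

Smaller memory bounds follow from the literature on frequent items in data streams~\cite{mg,lossy}. For constant $\delta$, the algorithm of Bhattacharyya, Dey, and Woodruff~\cite{bdw} uses $O(\eps^{-1}\log\frac1\theta+\theta^{-1}k\log\sigma+\log\log t)$ bits on a stream of $t$ $k$-mers over $\sigma$ letters. They prove that this is optimal for arbitrary streams over a large enough universe, and hence for reads of length exactly $k$.

In longer reads, consecutive $k$-mers share $k-1$ characters. Static representations of $k$-mer sets and counts use this to spend only a few bits per $k$-mer~\cite{boss,ess,weighted}, but they describe all the $k$-mers they are given. Frequent-item counters have also been combined with a trie of patterns, for text compression~\cite{topk}. This leaves two questions: (i) whether overlaps allow a one-pass algorithm to go below the bound of~\cite{bdw} on \emph{every} dataset of reads that are longer than $k$ by a constant factor, and (ii) how much memory remains necessary. We are not aware of earlier answers to either.

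\textbf{Our Contribution.} We work over a fixed alphabet, with $\delta\le1/3$ and with $t$ known, as it is in~\cite{sakeima}. Let $\rho$ be the number of characters in the dataset divided by $t$. It is about $1.5$ in the experiments of~\cite{sakeima}.

First, we give an algorithm, \underline{HA}lving \underline{R}ings of \underline{$K$}-mers (\algname), that for $k\le1/\eps$ computes the unrelaxed approximation of~\cite{sakeima} in one pass with $O(\rho\eps^{-1}\log(2+\Lambda)+\log t)$ bits (Theorem~\ref{thm:upper}). For constant $\rho$ this does not depend on $k$, although the algorithm spells out every $k$-mer it reports.

Second, we prove that $\Omega(\eps^{-1}\log\Lambda)$ bits are necessary when $1/\eps\le\sigma^k\le\eps^{-O(1)}$, $\theta\le k^{-2}$, and $t\ge\Lambda/\eps$ (Theorem~\ref{thm:lower}). In this range the two bounds match, provided that $\rho=O(1)$ and $\log t=O(1/\eps)$. The conditions on $k$ and $\theta$ model the usual choices, such as $k=31$ with $\theta$ and $\eps$ near $10^{-8}$.

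Third, we show that the lower bound persists when no frequencies are reported, if $\eps/\theta$ is below a small constant. For longer $k$-mers with $\theta\le k^{-2}$ we prove the weaker bound $\Omega(1/\eps)$, which leaves a gap of $O(\log\Lambda)$.

The algorithm borrows its overall design from quantile sketches: random halving~\cite{mergeable}, with buffers of geometrically varying size that feed a deterministic summary~\cite{kll}. What we halve is a circulation in the de Bruijn graph, so that the retained $k$-mers still overlap.

The lower bound rests on a result about many approximate counters. Wang~\cite{wang} proved such a result for deterministic algorithms. Aden-Ali, Han, Nelson, and Yu~\cite{ahny} proved that $m$ randomized counters need $\Omega(m\log\log\frac1\delta)$ bits when each fails with probability $\delta$ and has relative error $O(1/\log\log\frac1\delta)$. In our reduction such a small error would cancel the double logarithm, and we also need to allow constant $\delta$. Proposition~\ref{prop:game} handles both points.

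\section{Preliminaries}
\label{sec:prelims}

We follow the notation of~\cite{sakeima}. The dataset $\D$ consists of reads $r_0,\dots,r_{n-1}$, of lengths $n_i\ge k$, over an alphabet $\Sigma\supseteq\{0,1\}$ of constant size $\sigma$. It contains $t=\sum_i(n_i-k+1)$ occurrences of $k$-mers. Of these, $o_\D(A)$ are occurrences of $A\in\Sigma^k$, and $f_\D(A)=o_\D(A)/t$. We set $\rho=\sum_i n_i/t$. If the average read length is at least $(1+a)k$, then $\rho\le1+1/a$. Logarithms written $\log$ are in base $2$.

\subsection{Frequent $k$-mers and One-Pass Algorithms}

Throughout, $0<\eps<\theta\le1$ and $0<\delta\le1/3$, so that $\Lambda>1$.

\begin{definition}[\cite{sakeima}]
\label{def:approx}
A set of pairs $(A,f_A)$, with $A\in\Sigma^k$ and $f_A\in(0,1]$, is an \emph{$\eps$-approximation} of the frequent $k$-mers of $\D$ if:
\begin{itemize}
\item every $A$ with $f_\D(A)\ge\theta$ is listed;
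\item no $A$ with $f_\D(A)<\theta-\eps$ is listed;
\item every listed pair has $|f_A-f_\D(A)|\le\eps/2$.
\end{itemize}
\end{definition}

A \emph{one-pass algorithm} knows $k,\theta,\eps,\delta,t$, and $\rho$, and receives the reads one character at a time. On every dataset it must write an $\eps$-approximation to a write-only output with probability at least $1-\delta$. Its memory is measured in bits, in the worst case. Our lower bounds also hold if the algorithm knows all the read lengths and its position in the input, and has free access to a read-only tape of random bits.

\subsection{Rings and a Simple Offline Bound}
\label{sec:rings}

Let $\#$ be a new symbol. A \emph{ring} is a nonempty circular string over $\Sigma\cup\{\#\}$. One $k$-mer starts at each of its positions, wrapping around as often as needed. For a bag $B$ of rings, $|B|$ is the total length and $o_B(A)$ is the number of occurrences of $A$. Such a bag is stored in $O(|B|)$ bits.

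In the \emph{de Bruijn graph}, each $k$-mer is an edge from its prefix of length $k-1$ to its suffix of length $k-1$. A \emph{circulation} assigns a number to each edge so that inflow equals outflow at every vertex. Rings are the closed walks of this graph. Thus the vectors $o_B$ are exactly the nonnegative integer circulations.

We turn $\D$ into rings as it is read. Cut a read with $t_i=n_i-k+1$ $k$-mers into $\lceil t_i/k\rceil$ pieces that overlap by $k-1$ characters and contain at most $k$ $k$-mers each. Append $\#$ to each piece and close it into a ring, of length at most $2k$. The count of every $A\in\Sigma^k$ is preserved, since all the new $k$-mers contain $\#$. The rings of the read have total length $t_i+k\lceil t_i/k\rceil\le2n_i$. All the rings together therefore have length at most
\[
N=2\rho t .
\]

The next statement is the classical Euler-tour step of flow rounding~\cite{cohen}.

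\begin{proposition}
\label{prop:halve}
For every bag of rings $B$ there are bags $B',B''$ with $o_{B'}+o_{B''}=o_B$ and $|o_{B'}(A)-o_{B''}(A)|\le1$ for all $A$. They can be computed in polynomial time with $O(|B|+k)$ bits.
\end{proposition}

\begin{proof}
Consider the edges $A$ with $o_B(A)$ odd, and ignore their directions. Every vertex has even degree, so these edges split into closed trails. Set $z(A)=1$ if the trail through $A$ follows its direction, $z(A)=-1$ if it goes against it, and $z(A)=0$ if $o_B(A)$ is even. Then $z$ is a circulation, and $(o_B\pm z)/2$ are nonnegative integer circulations. To trace the trails, divide the occurrences, and spell the new rings, it is enough to keep a constant number of flags per position of $B$ and to find each next edge by scanning $B$. \qed
\end{proof}

We call $B'$ and $B''$ the \emph{halves} of $B$. Their lengths add up to $|B|$ but need not be equal. Halving $j$ times and always keeping the shorter half gives a bag $B^*$ with
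\begin{equation}
\label{eq:offline}
|B^*|\le|B|/2^j,\qquad |2^jo_{B^*}(A)-o_B(A)|<2^j\quad\text{for all }A.
\end{equation}
Taking $2^j$ just below $\eps t/2$ shows that an $\eps$-approximation can be \emph{stored} in $O(\rho/\eps)$ bits. The factor $\log\Lambda$ in our bounds is thus a cost of computing it in one pass.

\section{Approximating Frequent $k$-mers in Small Memory}
\label{sec:upper}

We first describe a deterministic table whose size is logarithmic in the number of times it is updated. We then use random halving to bring the number of updates down to $O(\Lambda)$.

\subsection{A Compressed Table of Counters}

The following encoding is close to the nested representation of~\cite{ess}.

\begin{proposition}
\label{prop:encode}
Let $S$ be a set of $k$-mers that all occur in some bag of rings of length $L$. Then $S$ can be encoded in $O(L)$ bits, without knowledge of the bag. Given a procedure that lists $S$, encoding and decoding take polynomial time and $O(k)$ further bits.
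\end{proposition}

\begin{proof}
For $A\in S$, let $d(A)$ be the least $d\in[1,k]$ such that the first $k-d$ characters of $A$ are the last $k-d$ characters of some $A'\in S$, possibly $A$ itself. The lexicographically first such $A'$ is the \emph{parent} of $A$. Mark one occurrence of each member of $S$ in the bag. Then $d(A)$ is at most the distance from the mark of $A$ back to the previous mark on its ring. Hence $\sum_A d(A)\le L$.

Each component of the parent map has exactly one cycle. Removing the link that leaves the lexicographically first member of the cycle gives a rooted tree. We write the tree in balanced parentheses, label each $A$ with its last $d(A)$ characters, and flag the parent of the root. This takes $O(L)$ bits in total. To spell $A$, follow parents and prepend their labels until $k$ characters are known. Parents, children, and siblings are found by scanning, so the trees can be traversed without a stack. \qed
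\end{proof}

Fix an integer $w\ge2k$. The table assigns a counter $c(A)$, initially $0$, to each $k$-mer, and stores only the positive counters. An \emph{update} with a bag $B$ first adds $o_B$ to $c$. It then lets $\gamma$ be the maximum of $1$ and the $(w+1)$-th largest counter (taken to be $0$ if there is none), and replaces each $c(A)$ by $\max\{0,c(A)-\gamma\}$. This combines the rules of Misra and Gries~\cite{mg} and of lossy counting~\cite{lossy}. The first keeps the counters few, and the second keeps their $k$-mers compressible.

\begin{proposition}
\label{prop:table}
Apply $F\ge1$ updates, with bags of length between $w$ and $4w$ and of total length $N'$. Then $c(A)$ underestimates the number of occurrences of $A$ in these bags by at most $2N'/w$, and never overestimates it. The table can be maintained in $O(w\log(2F))$ bits and polynomial time.
\end{proposition}

\begin{proof}
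There are at most $N'/w$ updates. An update with $\gamma>1$ removes at least $w\gamma$ from the sum of the counters. So the values of $\gamma$ add up to at most $2N'/w$, which gives the first claim.

Suppose that $c(A)>0$ after each of the last $a\ge1$ updates, and that $c(A)=0$ just before them. Each of them subtracted at least $1$, so $A$ occurs more than $a$ times in the last $a$ bags. Let $2^j\le a<2^{j+1}$. Then $A$ occurs at least $2^j$ times in the last $\min\{F,2^{j+1}\}$ bags, whose total length is at most $8w2^j$. By~\eqref{eq:offline}, a single bag of length at most $8w$ contains all the $k$-mers with this property. Taking the union over $j\le\log F$, Proposition~\ref{prop:encode} encodes the stored $k$-mers in $O(w\log(2F))$ bits.

At most $w$ counters are positive and their sum is at most $4wF$. By concavity of the logarithm, self-delimiting codes for them also take $O(w\log(2F))$ bits. During an update, we list the new table from the old encoding and from $B$ while writing the new encoding. \qed
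\end{proof}

\subsection{\algname: A One-Pass Algorithm Based on Halving}

Algorithm~\ref{algo:hark} keeps bags $B_0,\dots,B_H$, in which an occurrence in $B_h$ stands for $2^h$ occurrences in $\D$. A full bag passes a random half to the next level, and the last bag is emptied into the table.

\begin{algorithm}[t]
\caption{\algname}
\label{algo:hark}
\KwIn{the reads of $\D$, and $k,\theta,\eps,\delta,t,\rho$.}
\KwOut{an $\eps$-approximation, with probability $\ge1-\delta$.}
$w\gets\lceil20\rho/\eps\rceil$; $N\gets2\rho t$\;
$H\gets$ least integer $\ge0$ with $N/(2^Hw)\le2^{12}\Lambda$; $K\gets N/(2^Hw)$\;
start with empty bags $B_0,\dots,B_H$ and an empty table\;
\ForAll{rings $P$ cut from the reads}{
  add $P$ to $B_0$\;
  \For{$h=0,\dots,H-1$}{
    \If{$|B_h|\ge w(2/3)^{H-h}$}{
      add one half of $B_h$, chosen by a fair coin, to $B_{h+1}$; empty $B_h$\;
    }
  }
  \If{$|B_H|\ge w$}{
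    update the table with $B_H$; empty $B_H$\;
    \lIf{more than $2K$ updates have been made}{\textbf{return} $\emptyset$}
  }
}
let $\tilde o(A)$ denote $2^Hc(A)+\sum_{h=0}^H2^ho_{B_h}(A)$\;
\textbf{return} $\{(A,\min\{1,\tilde o(A)/t\}):A\in\Sigma^k,\ \tilde o(A)\ge(\theta-\eps/2)t\}$\;
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $k\le1/\eps$. With probability at least $1-\delta$, \algname\ returns an $\eps$-approximation. It always uses
\[
O\Big(\frac{\rho}{\eps}\log\big(2+\min\{\Lambda,\eps t\}\big)+\log t\Big)
\]
bits, and time polynomial in $1/\eps$ and $\log t$ per character.
\end{theorem}

\begin{proof}
We have $2k\le w$ and $N/w\le\eps t/10$.

\emph{Memory.} Between two rings the bags have total length less than $3w$. A ring adds at most $w$, and halving adds nothing. So the total never exceeds $4w$. There are $O(\log t)$ levels, and at most $2K+1$ updates, where $K\le\min\{2^{12}\Lambda,\eps t\}$. Propositions~\ref{prop:halve} and~\ref{prop:table} now give the bounds on memory and time. The output is found by scanning the table and the bags.

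If $H=0$, there are at most $K$ updates and Proposition~\ref{prop:table} gives correctness. Assume $H\ge1$, so that $K>2^{11}\Lambda$, and consider the run without the early return.

\emph{Lengths.} Let $N_h$ be the total length ever added to $B_h$. We claim that, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:lengths}
2^hN_h\le2N\quad\text{for all }h\le H.
\end{equation}
Fix the coins of the levels below $h$, and suppose $2^hN_h\le2N$. This fixes the bags halved at level $h$. The squares of their lengths add up to at most $4wN_h\le8wN/2^h$. The retained lengths are independent, and each has mean half the length of its bag. Put $j=H-h\ge1$ and $a_j=\frac14(\frac45)^j$. Hoeffding's inequality gives
\[
\Pr\big[2^{h+1}N_{h+1}>2^hN_h+a_jN\big]\le e^{-a_j^22^jK/16}\le e^{-jK/512}\le\delta^{4j}.
\]
Since $N_0\le N$ and $\sum_{j\ge1}a_j=1$, the claim follows. Under~\eqref{eq:lengths} there are at most $N_H/w\le2K$ updates, so the early return does not happen.

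\emph{Counts.} For $A\in\Sigma^k$, let $Z(A)$ be the current weighted count of $A$. Occurrences in rings not yet processed have weight $1$, those in $B_h$ have weight $2^h$, and those already passed to the table have weight $2^H$. Initially $Z(A)=o_\D(A)$. A halving at level $h$ changes $Z(A)$ by $0$ or by $\pm2^h$ with a fair sign, and nothing else changes it. So $Z(A)$ is a nonnegative martingale. Under~\eqref{eq:lengths}, the sum of $4^h$ over all halvings is at most
\[
\sum_{h<H}4^h\,\frac{2N/2^h}{w(2/3)^{H-h}}\le\frac{6N2^H}{w}=\frac6K\Big(\frac Nw\Big)^2 .
\]
Freeze all the martingales just before the first halving, if any, that would exceed this bound. The level of each halving is determined by earlier coins, so $\exp(\lambda Z(A)-\frac{\lambda^2}{2}\sum4^h)$ is a supermartingale for every real $\lambda$. As in Azuma's inequality, the final value of $Z(A)$ differs from its value at any given stopping time by more than $N/w$ with conditional probability at most $2e^{-K/12}$.

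We apply this at the first time, possibly time $0$, at which $Z(A)\ge\theta t/4$. By the maximal inequality, such a time exists with probability at most $4f_\D(A)/\theta$. These bounds add up to $4/\theta$. So, except with probability $8e^{-K/12}/\theta\le\delta/2$, every $Z(A)$ that reaches $\theta t/4$ ends within $N/w$ of its value at that time.

Assume that this event and~\eqref{eq:lengths} both hold. By Proposition~\ref{prop:table}, at the end $0\le Z(A)-\tilde o(A)\le2^H\cdot2N_H/w\le4N/w$. If $o_\D(A)\ge\theta t/4$, then $|\tilde o(A)-o_\D(A)|\le5N/w\le\eps t/2$. Otherwise, using $2^H\le N/w$,
\[
\tilde o(A)\le\theta t/4+2^H+N/w<\theta t/2,
\]
and $A$ is not reported. The three conditions of Definition~\ref{def:approx} follow. \qed
\end{proof}

\section{Lower Bounds for One-Pass Algorithms}
\label{sec:lower}

By~\eqref{eq:offline}, any prefix of the input has an adequate summary of $O(\rho/\eps)$ bits. An argument that cuts the input at one point therefore cannot prove a larger bound. We use instead a game with many rounds, and show that the memory must hold information about many time scales at once.

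\subsection{A Game with Groups of Counters}

Let $\eta=10^{-5}$. For an integer $J\ge1$, put $T=3^J$, $R=\lceil\sqrt J/\eta\rceil$, and $\Delta=\eta\sqrt J\,T$.

\begin{definition}
\label{def:game}
In the \emph{counting game} there are $m$ counters, divided into groups of size $q$. In round $\tau=1,\dots,T$ a player receives a vector $y_\tau\in\{-R,\dots,R\}^m$. The player knows $\tau$, has a random tape, and keeps a state $M_\tau$ of $s$ bits after each round. From $M_T$ and the tape it computes an estimate $\hat Y_i$ of each $Y_i=\sum_\tau y_{\tau,i}$. Counter $i$ is \emph{correct} if $|\hat Y_i-Y_i|\le\Delta$. The player \emph{succeeds} if, for every input and every group, all the counters of that group are correct with probability at least $1-\delta$.
\end{definition}

We arrange the rounds as the leaves of a complete ternary tree of depth $J$, and identify each node with its interval of rounds. The children of a node $p$ are $p_1,p_2,p_3$, from left to right. For a sequence $g_1,\dots,g_T$, let $\bar g_p$ be its mean over $p$. We call an internal node $p$ \emph{rough} if $|\bar g_p-\bar g_{p_1}|>1/6$. The next statement is a form of Burkholder's weak-type inequality~\cite{burkholder}, and we include its short proof.

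\begin{proposition}
\label{prop:rough}
If $\frac1T\sum_\tau|g_\tau|\le\mu$, then a uniformly random leaf has at most $36\mu\sqrt J$ rough ancestors in expectation.
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt J/18$. The claim is trivial if $\mu>\lambda$, so assume $\mu\le\lambda$. Walk from the root towards the random leaf, and stop at the first node on which the mean of $|g|$ exceeds $\lambda$, or at the leaf. A node of the first kind is met with probability at most $\mu/\lambda$. So the ancestors from the stopping node downwards contribute at most $J\mu/\lambda$.

Along the walk, $\bar g$ is a martingale. Its final value $Z$ satisfies $|Z|\le3\lambda$ and $\E|Z|\le\mu$, so $\E Z^2\le3\lambda\mu$. A step from a rough node has conditional second moment at least $\frac13\cdot\frac1{36}$. The steps are orthogonal, so the walk leaves at most $324\lambda\mu$ rough nodes in expectation. Finally, $J\mu/\lambda+324\lambda\mu=36\mu\sqrt J$. \qed
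\end{proof}

The proof of the next result labels each state with an upper quantile of the counter. This is a probabilistic version of the interval labels of~\cite{whitebox,wang}. The excess of the label over the true count is typically small and increasing, so it is nearly linear at most scales. The input, which as in~\cite{ahny} has independent randomness at every scale, fluctuates at all of them. The label must then reveal these fluctuations.

\begin{proposition}
\label{prop:game}
If $\delta\le1/3$ and $q/\delta\ge200(100T)^T$, then every successful player has $s\ge mJ/400$.
\end{proposition}

\begin{proof}
For each non-root node $v$ and each counter $i$, draw an independent uniform sign $\xi_{v,i}\in\{-1,1\}$. Let $x_{\tau,i}=\sum_{v\ni\tau}\xi_{v,i}$, and let $y_{\tau,i}$ be the point of $[-R,R]$ closest to $x_{\tau,i}$. Since $|x|-R\le x^2/(4R)$ for all real $x$,
\begin{equation}
\label{eq:clip}
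\E|x_{\tau,i}-y_{\tau,i}|\le J/(4R)\le\eta\sqrt J/4 .
\end{equation}
Probabilities below refer to the signs and the tape.

\emph{Step 1: test counters.} We use some counters to detect failures, an idea from~\cite{mwy}. In each group, start with an empty set $P$. As long as the group has a counter $i$ with
\[
\Pr[\text{all of $P$ is correct and $i$ is not}]>2\delta/q,
\]
add it to $P$. Each addition raises the probability of an error in $P$ by more than $2\delta/q$, and this probability is at most $\delta$. So the process stops with $|P|<q/2$. The counters outside these sets are \emph{live}, and there are at least $m/2$ of them. Let $\Gamma$ consist of the tape and all the signs of the counters that are not live.

\emph{Step 2: labels.} For $0\le a\le T$, let $\F_a$ be the $\sigma$-algebra generated by $\Gamma$, by $M_a$, and by the signs of all nodes that contain a round after $a$. Here $M_0$ is the initial state. These signs determine $y_{a+1}$, so $\F_{a+1}\subseteq\F_a$. Fix a live counter and omit its index. With $\beta=1/(100T)$, define
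\[
U_a=\max\{z\in\mathbb Z:\Pr[Y\ge z\mid\F_a]\ge\beta^a\},\qquad X_a=U_a-Y .
\]
Since $\F_0$ determines $Y$, we have $X_0=0$. We need three properties.

(a) \emph{$\Pr[X_a>X_{a+1}]\le\beta$.} The variable $U_{a+1}$ is $\F_a$-measurable. On the event $U_a>U_{a+1}$ we thus have $\Pr[Y>U_{a+1}\mid\F_a]\ge\beta^a$. Taking expectations,
\[
\beta^a\Pr[U_a>U_{a+1}]\le\Pr[Y>U_{a+1}]\le\beta^{a+1}.
\]

(b) \emph{$\Pr[X_T>2\Delta]\le\delta+1/100$.} Let $W$ be the event that the set $P$ of this counter's group is correct and $U_T>\hat Y+\Delta$. It belongs to $\F_T$. On $W$, our counter is incorrect with conditional probability at least $\beta^T$. Step~1 gives $\beta^T\Pr[W]\le2\delta/q$, so $\Pr[W]\le1/100$. If the whole group is correct and $W$ fails, then $U_T\le\hat Y+\Delta\le Y+2\Delta$.

(c) \emph{$X_a$ is a function of $\Gamma$ and of the signs, for all counters, of the nodes that meet $[1,a]$.} Split $Y=Y_{\le a}+Y_{>a}$ at round $a$. The term $Y_{>a}$ is $\F_a$-measurable, so $U_a-Y_{>a}$ is a quantile of $Y_{\le a}$ given $\F_a$. The variables named in (c) determine $Y_{\le a}$ and $M_a$, and the remaining signs are independent of them. Hence this quantile does not depend on the remaining signs. Neither does $X_a=(U_a-Y_{>a})-Y_{\le a}$.

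Now define
\[
g_\tau=X_\tau-X_{\tau-1}+y_\tau-x_\tau .
\]
By (c), $g_\tau$ is determined by $\Gamma$ and the signs of the nodes that meet $[1,\tau]$. Moreover,
\begin{equation}
\label{eq:label}
V_b:=\sum_{\tau\le b}(x_\tau+g_\tau)=U_b-Y_{>b}\quad\text{is $\F_b$-measurable.}
\end{equation}
By (a) and (b), we have $0=X_0\le\dots\le X_T\le2\Delta$ except with probability $\delta+0.02$. By~\eqref{eq:clip} and Markov's inequality, $\frac1T\sum_\tau|x_\tau-y_\tau|\le25\eta\sqrt J$ except with probability $0.01$. Therefore
\begin{equation}
\label{eq:small}
\Pr\Big[\frac1T\sum_\tau|g_\tau|>27\eta\sqrt J\Big]\le\delta+0.03 .
\end{equation}

\emph{Step 3: decoding.} Fix a leaf $a$. For each ancestor $p$ with $a\in p_3$, call the node $p_2$ \emph{hidden}. The hidden signs are those of the live counters at the hidden nodes. A decoder receives $M_a$, $\Gamma$, and all the signs that are not hidden. Hidden nodes end before $a$, so the decoder knows every $\F_a$-measurable variable. By~\eqref{eq:label}, this includes $V_b$ for every $b\ge a$ and every live counter.

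To guess the sign $\xi_{p_2}$ of a live counter, the decoder is also given the signs of the hidden nodes to the left of $p_2$. Let $b$ be the last round of $p$, and let $L=|p_2|$. The only unknown signs belong to $p_2$ and to the hidden nodes inside $p_3$. So the decoder knows $g_\tau$ for all $\tau$ up to the end of $p_1$, and in particular it knows $\bar g_{p_1}$. We have
\[
V_b=\sum_v\xi_v\,|v\cap[1,b]|+\sum_{\tau\le b-3L}g_\tau+3L\bar g_p .
\]
After subtracting the known terms and $3L\bar g_{p_1}$, the decoder is left with
\[
L\,\xi_{p_2}+\sum_{\text{hidden }v\subseteq p_3}|v|\,\xi_v+3L(\bar g_p-\bar g_{p_1}).
\]
There is at most one hidden node per level, so the middle term is less than $L/2$ in absolute value. Unless $p$ is rough, the last term is at most $L/2$ in absolute value, and the sign of the whole expression is $\xi_{p_2}$.

\emph{Step 4: counting bits.} Let $e_{p,i}$ be the probability that the guess for $\xi_{p_2,i}$ is wrong. The hidden signs are uniform and independent given $\Gamma$ and the other signs. The binary entropy satisfies $h_2(e)\le e+\log\frac32$, its tangent at $1/3$. The chain rule and Fano's inequality give
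\[
s\ge\sum_{i\text{ live}}\ \sum_{p:\,a\in p_3}\big(1-h_2(e_{p,i})\big)\ge\sum_{i\text{ live}}\ \sum_{p:\,a\in p_3}(0.41-e_{p,i}).
\]
Average this over a uniformly random leaf $a$. The inner sum has $J/3$ terms on average. By~\eqref{eq:small} and Proposition~\ref{prop:rough}, for each live $i$ the average of $\sum_pe_{p,i}$ is at most
\[
(\delta+0.03)\,J/3+36\cdot27\,\eta J\le0.394\,J/3 .
\]
Hence $s\ge\frac m2\cdot0.016\cdot\frac J3\ge mJ/400$. \qed
\end{proof}

\subsection{From Counters to $k$-mers}

Writing a separate $k$-mer for each increment would spend $k$ positions on it, and lose a factor $k$ in the number of counters. We instead let each counter reroute a circulation locally, which costs no extra positions.

\begin{theorem}
\label{thm:lower}
For all $\sigma\ge2$ and $\kappa\ge1$ there is a constant $c>0$ with the following property. Let $\delta\le1/3$, $\eps\le c$, $\eps<\theta\le k^{-2}$, and $1/\eps\le\sigma^k\le\eps^{-\kappa}$. Fix any read lengths with $\eps t\ge1/c$. Then every one-pass algorithm for datasets with these read lengths uses at least
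\[
\frac c\eps\,\log\min\{\Lambda,\eps t\}
\]
bits.
\end{theorem}

\begin{proof}
Constants may depend on $\sigma$ and $\kappa$. By taking $c$ small, we may assume that $1/\eps$, $k$, $1/\theta$, $\Lambda$, and $\eps t$ are all large.

\emph{The $k$-mers.} Let $c_1=\eta^2/12$. Let $\vol(j,\omega)$ be the number of strings in $\Sigma^j$ with at most $\omega$ nonzero characters. Choose the largest $\omega$ with $\vol(k,\omega)\le c_1/\eps$. It is less than $k$, because $\sigma^k\ge1/\eps$. Then
\[
\Big(\frac{e\sigma k}{\omega+1}\Big)^{\omega+1}\ge\vol(k,\omega+1)>c_1/\eps\ge c_1\sigma^{k/\kappa},
\]
which forces $\omega=\Omega(k)$. We also have $\vol(k,\omega+1)\le\sigma^2\vol(k-2,\omega+1)$ and, for all $j$ and $a$, $\vol(j,a+1)\le(1+\frac{\sigma j}{a+1})\vol(j,a)$. Using the second inequality three times gives $\vol(k-2,\omega-2)=\Omega(1/\eps)$.

Let $q=\lfloor\theta^{-1/3}\rfloor\le\eps^{-1/3}$. Choose $m=\Omega(1/\eps)$ distinct strings $u_1,\dots,u_m\in\Sigma^{k-2}$, each with at most $\omega-2$ nonzero characters, where $m$ is a multiple of $q$. Counter $i$ is represented by the $k$-mer $A_i=1u_i1$.

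Let $\K$ be the set of $k$-mers with at most $\omega$ nonzero characters, so that $|\K|\le c_1/\eps$. Its indicator $\mathbf 1_\K$ is a circulation, because $\K$ is closed under rotation. Its edges form a connected graph, because appending zeros leads to the vertex $0^{k-1}$ without leaving $\K$.

\emph{The rounds.} Let $J$ be the largest integer with $T=3^J\le\sqrt{\min\{\Lambda,\eps t\}}$. Since $\ln(q/\delta)\ge\Lambda/4$ and $T\le\sqrt\Lambda$, the hypothesis of Proposition~\ref{prop:game} holds. Let $\nu=\lceil2\eps t/\Delta\rceil$. From $\Delta\le T^2\le\eps t$ we get $\nu\le3\eps t/\Delta$. Together with $R+1\le2\sqrt J/\eta$, this gives
\begin{equation}
\label{eq:budget}
\nu(R+1)T\le\eps t/(2c_1).
\end{equation}
For an input vector $y_\tau$, consider the edge multiplicities
\[
(R+1)\mathbf 1_\K+\sum_{i=1}^my_{\tau,i}\big(\mathbf 1_{0u_i0}+\mathbf 1_{1u_i1}-\mathbf 1_{0u_i1}-\mathbf 1_{1u_i0}\big).
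\]
Each term of the sum leaves all in-degrees and out-degrees unchanged, and different terms use different edges of $\K$. So this is a circulation that is positive exactly on $\K$. It has an Euler tour from $0^{k-1}$, of length $(R+1)|\K|$.

The player builds a string that begins with $0^{k-1}$, and in round $\tau$ extends it by spelling this tour $\nu$ times. It cuts the string into reads of the prescribed lengths, with consecutive reads overlapping by $k-1$ characters, and feeds them to the algorithm. The reads have the same $k$-mer counts as the string. Every round has the same length and ends at $0^{k-1}$, so the only state the player needs is the memory of the algorithm. By~\eqref{eq:budget}, the rounds use at most $t/2$ positions, and in them $A_i$ occurs
\begin{equation}
\label{eq:ai}
a_i=\nu\big((R+1)T+Y_i\big)\le\eps t/c_1
\end{equation}
times.

\emph{The estimates.} For each group, the player resumes the algorithm from the state $M_T$. It appends $\lceil\theta t\rceil$ copies of $A_i0^{k-1}$ for every $i$ in the group, and then zeros until the string has $t$ $k$-mers. The copies take at most $4kq\theta t\le4k^{-1/3}t\le t/2$ positions. A new $k$-mer that is not one of the appended copies of some $A_i$ begins or ends with $0$. So $o_\D(A_i)=a_i+\lceil\theta t\rceil$ for every $i$ in the group, and all these $k$-mers are frequent.

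With probability at least $1-\delta$, the output determines all these $a_i$ within $\eps t/2$. An error of at most $2\eps t\le\nu\Delta$ in $a_i$ gives an error of at most $\Delta$ in $Y_i$. The player therefore succeeds, and Proposition~\ref{prop:game} gives $s\ge mJ/400=\Omega(\eps^{-1}\log\min\{\Lambda,\eps t\})$. \qed
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}
\label{cor:tight}
Fix $\sigma$ and $\kappa$, and let $\eps$ be sufficiently small. Suppose that $\delta\le1/3$, $\eps<\theta\le k^{-2}$, and $1/\eps\le\sigma^k\le\eps^{-\kappa}$. For all read lengths with $\rho=O(1)$ and $\Lambda/\eps\le t\le2^{1/\eps}$, the optimal memory of a one-pass algorithm is $\Theta\big(\eps^{-1}\log\log\frac1{\theta\delta}\big)$ bits.
\end{corollary}

\subsection{Lists without Frequencies and Longer $k$-mers}

The relaxed guarantee of \sak\ concerns mainly which $k$-mers are reported. If the two thresholds are close, this part of the task already needs the same memory.

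\begin{proposition}
\label{prop:list}
If $\eps\le c_1\theta$, where $c_1=\eta^2/12$, then Theorem~\ref{thm:lower} also holds, with a smaller $c$, for algorithms whose output need only meet the first two conditions of Definition~\ref{def:approx}.
\end{proposition}

\begin{proof}
Only the estimates change. For each multiple $z$ of $\lceil\eps t\rceil$ in $[0,\eps t/c_1]$, the player resumes the algorithm with $\lceil\theta t\rceil-z\ge0$ copies of each $A_i0^{k-1}$. A correct output lists $A_i$ if $a_i\ge z$, and omits it if $a_i<z-\eps t-1$. By~\eqref{eq:ai}, if all the outputs are correct, the largest $z$ for which $A_i$ is listed is within $2\eps t$ of $a_i$.

There are at most $1+1/c_1$ values of $z$. The player runs an odd number $r$ of independent copies of the algorithm and takes majority votes. For one value of $z$, most of the copies fail with probability at most $(4\delta(1-\delta))^{r/2}\le4\delta(8/9)^{r/2-1}$. A constant $r$ thus brings the failure probability of a group below $\delta$. \qed
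\end{proof}

For longer $k$-mers, an indexing argument shows that the term $\eps^{-1}\log\Lambda$ in Theorem~\ref{thm:upper} cannot be improved by more than a factor $O(\log\Lambda)$.

\begin{proposition}
\label{prop:long}
Let $\eps$ be sufficiently small, $\delta\le1/3$, $k\ge2\log(1/\eps)$, and $\eps<\theta\le k^{-2}$. For any read lengths with $\eps t\ge1$, every one-pass algorithm uses $\Omega(1/\eps)$ bits.
\end{proposition}

\begin{proof}
Let $m=\lfloor1/(8\eps)\rfloor$ and $\nu=\lfloor\eps t\rfloor+1$, and note that $k\le\eps^{-1/2}\le m/2$. Draw $x\in\{0,1\}^m$ uniformly. Feed the algorithm the string $0^{k-1}(x0^{k-1})^\nu$, cut into reads as before. This first part has at most $t/2$ $k$-mers.

For $k\le j\le m$, we guess $x_j$ from the state and from $x_1,\dots,x_{j-1}$. Let $A=x_{j-k+1}\cdots x_{j-1}1$. Append $\lceil\theta t\rceil$ copies of $A0^{k-1}$, which take at most $4k\theta t\le t/2$ positions, and pad with zeros. The number of new occurrences of $A$ is known. So a correct output gives the count of $A$ in the first part within $\eps t/2<\nu/2$.

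If $x_j=1$, this count is at least $\nu$. If $x_j=0$, it is zero unless $x_{j-k+1}\cdots x_{j-1}$ has a second occurrence in $0^{k-1}x0^{k-1}$. Each other position matches with probability $2^{1-k}$, so a second occurrence has probability at most $(m+k)2^{1-k}\le\eps$. The guess is thus wrong with probability at most $1/3+\eps$. By the chain rule and Fano's inequality, the state has at least $\frac m2(1-h_2(1/3+\eps))$ bits. \qed
\end{proof}

\section{Conclusion}

We studied how much memory is needed to approximate frequent $k$-mers in one pass. In the range of Corollary~\ref{cor:tight}, where $k$ is logarithmic in $1/\eps$ and reads are longer than $k$ by a constant factor, the answer is $\Theta(\eps^{-1}\log\Lambda)$ bits. The factor $\Lambda$ in the sample size of \sak\ can thus be replaced by its logarithm in the memory, and by nothing smaller.

For $k$ much larger than $\log(1/\eps)$, our bounds differ by a factor $O(\log\Lambda)$, and we do not know the right answer. The results are asymptotic: the constants are large, the running time is only shown to be polynomial, and we have not implemented \algname. It would be useful to know whether the same memory can be reached with near-constant time per character.

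\end{document}
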